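# A SHORT PROOF OF THE ERROR BOUNDS FOR ENTROPY ESTIMATION BY MAXIMUM ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Behmardi, Raich and Hero gave $O(\sqrt{\log n/n})$ error bounds for two $m$-term estimators of differential entropy, one brute-force and one greedy. This note derives both from a single application of Hoeffding's lemma inside the partition function. The greedy algorithm has step size $1/l$, but its free coefficient lets it compete with a step of size $4/l$, and the resulting recursion telescopes. The proof uses no derivatives and no external approximation theorem, and it removes the exponentially large constant from the greedy bound. The dependence on the size of the dictionary, absent from the original statements, is made explicit. An example shows that a restriction on the dictionary is necessary.

**Index Terms:** Maximum entropy, entropy estimation, greedy approximation, Maurey sampling

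## 1. INTRODUCTION

The entropy of a density can be estimated by fitting an exponential family to a sample and reporting the average negative log-likelihood. Behmardi, Raich and Hero [1] select the $m$ features of the family from a dictionary, either jointly or one at a time. Their analysis of joint selection rests on an external approximation bound. Their greedy bound contains a third-order Taylor remainder that is exponential in the coefficient norm. Both proofs are deferred to a separate document, which was not available for this note.

Standard results on greedy optimization do not directly give the greedy bound. For the step $1/l$ used in [1], the usual analysis yields an optimization error $O(\log m/m)$ [2, Bound 3.2], which is too large by a factor $\sqrt{\log n}$ when $m=\sqrt n$. The familiar $O(1/m)$ guarantees use a different step or a line search [3, 4], or concern a squared Hilbert norm [5, Theorem 2.2].

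The contribution of this note is a short proof of the $O(1/m)$ optimization error for the unchanged algorithm of [1]. Several ingredients are borrowed. Replacing a sum by one random term is Maurey's idea [6], and such averaging is standard in greedy approximation [3, 5]. Controlling the likelihood through the deviations of individual features follows Dudík, Phillips and Schapire [7]. Steps of order $4/l$ appear in [8]. The observation added here is that the larger step is needed only in the analysis.

## 2. PROBLEM FORMULATION

Let $x_1,\dots,x_n$ be i.i.d. from a density $p$ with finite entropy $H(p)=-\int p\log p$, on a set of finite Lebesgue measure. Write $\hat p$ for the empirical distribution. Let $\Phi=\{\phi_\theta:\theta\in\Theta\}$ be a dictionary of measurable functions with $|\phi_\theta|\le M$. Let $\mathcal A_r$ be the set of finite sums $\sum_j a_j\phi_{\theta_j}$ with $\sum_j|a_j|\le r$. For bounded $g$, put

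$$Z(g)=\log\int e^{g},\qquad p_g=e^{g-Z(g)},\qquad F(g)=Z(g)-E_{\hat p}[g].$$

The functional $F$ is convex by Hölder's inequality. Each estimator returns $F(g)$ for some $g=\sum_{j=1}^m\lambda_j\phi_{\theta_j}$. As in [1], the minima defining the estimators are taken to be attained. Ties may be broken arbitrarily.

The hypothesis $\|\lambda\|_1\le L$ of [1] has two roles, which we state separately.

* **(A1)** The target is approximable: $\inf_{f\in\mathcal A_L}D(p\|p_f)=0$, where $D$ is the Kullback–Leibler divergence.
* **(A2)** The returned coefficients satisfy $\|\lambda\|_1\le L$.

Condition (A1) follows from the bound $D(p\|p_{\lambda^*})\le C/m$ that [1] uses for its $m$-term approximants. Condition (A2) concerns only the final output.

The sampling error is measured by

$$\varepsilon=\sup_{\phi\in\Phi}\big|E_{\hat p}[\phi]-E_p[\phi]\big|.$$

By Hoeffding's inequality [9], a given feature deviates by more than $t$ with probability at most $2e^{-nt^2/(2M^2)}$. Hence, for a dictionary of $N$ features, with probability at least $1-\delta$,

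$$\varepsilon\le M\sqrt{\frac{2\log(2N/\delta)}{n}}.\tag{1}$$

This event does not involve $L$, so $L$ may depend on the sample.

Our main target is Theorem 3.3 of [1]: for $m=\sqrt n$, with probability at least $1-\delta$, the greedy estimator satisfies

$$|\hat H_2^{(m)}-H(p)|\le \frac{K_1\sqrt{2\log(2/\delta)+2\log m}}{m}+\frac{K_2}{m}+\frac{K_3}{m^2},\tag{2}$$

where $K_1=8LM$, $K_2=16L^2M^2$ and $K_3=384\,(e^{LM}-1-LM-L^2M^2/2)$. Several displays are corrupted in the copy of [1] used here, so its bounds are read in the form consistent with its text and its announced rate.

No restriction on the size of $\Phi$ is stated in [1]. Without one, (2) is false (Section 4.1). We prove deterministic bounds in terms of $\varepsilon$ for every dictionary, and deduce (2) whenever $2N\le(2m)^{64}$.

## 3. SOLUTION FRAMEWORK

### 3.1. Maximum entropy framework and a sampling lemma

The definitions give

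$$F(g)-H(p)=D(p\|p_g)+\big(E_p[g]-E_{\hat p}[g]\big),\tag{3}$$

and the last term has absolute value at most $r\varepsilon$ on $\mathcal A_r$. Suppose that $g\in\mathcal A_L$ and that $F(g)\le F(f)+\eta$ for every $f\in\mathcal A_L$. Then

$$-L\varepsilon\le F(g)-H(p)\le L\varepsilon+\eta.\tag{4}$$

The lower bound follows from (3) at $g$ and $D\ge0$. The upper bound follows from (3) at $f$ and (A1). It remains to find $\eta$ for each estimator, and one lemma serves for both.

**Sampling lemma.** *For bounded $g$ and $h\in\mathcal A_r$, there are $\phi\in\Phi$ and $|b|\le r$ such that*

$$F(g+b\phi)\le F(g+h)+\tfrac12r^2M^2.$$

*Proof.* Write $h=\sum_j a_j\phi_{\theta_j}$ with $s=\sum_j|a_j|\le r$. If $s=0$, take $b=0$. Otherwise let $T=s\operatorname{sign}(a_j)\phi_{\theta_j}$ with probability $|a_j|/s$, so that $\mathbb ET=h$ and $|T|\le rM$. Hoeffding's lemma [9] states that $\mathbb Ee^Y\le e^{\mathbb EY+a^2/2}$ whenever $|Y|\le a$. Using Jensen's inequality and then this lemma at each $x$,

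$$\mathbb E Z(g+T)\le\log\int e^{g(x)}\,\mathbb Ee^{T(x)}\,dx\le Z(g+h)+\tfrac12r^2M^2.$$

The other part of $F$ is linear, so $\mathbb EF(g+T)\le F(g+h)+r^2M^2/2$. Some value of $T$ does at least as well as the average. ∎

### 3.2. Analysis of the estimators

#### 3.2.1. Brute-force $m$-term entropy estimator

The first estimator is

$$\hat H_1^{(m)}=\min_{\lambda,\theta_1,\dots,\theta_m}F\Big(\sum_{j=1}^m\lambda_j\phi_{\theta_j}\Big).$$

**Theorem 3.1.** *Under (A1) and (A2), with $C=L^2M^2/2$,*

$$\Big|\hat H_1^{(m)}-\frac{C}{2m}-H(p)\Big|\le\frac{C}{2m}+L\varepsilon.$$

The two terms are the approximation and estimation errors of [1, Theorem 3.1]. For $m$ features fixed in advance, (1) gives the factor $\log(2m/\delta)$ found there. For features selected from the data, it gives $\log(2N/\delta)$.

*Proof.* Write $f\in\mathcal A_L$ as a sum of $m$ copies of $f/m$. Use the lemma to replace the copies, one after another, by single terms. Each replacement raises $F$ by at most $L^2M^2/(2m^2)$. The result has $m$ terms, so (4) holds with $\eta=C/m$. Subtract $C/(2m)$ throughout. ∎

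The competitor just built has coefficient norm at most $L$, so the proof also applies when (A2) is imposed as a constraint. The theorem holds as well with any other constant $C$ for which some fixed $m$-term $f$ of coefficient norm at most $L$ has $D(p\|p_f)\le C/m$: use that $f$ in (3).

**Corollary 3.2.** *For $N$ features and $m=\sqrt n$, with probability at least $1-\delta$, every $L$ satisfying (A1) and (A2) gives*

$$|\hat H_1^{(m)}-H(p)|\le\frac{LM\sqrt{2\log(2N/\delta)}+L^2M^2/2}{\sqrt n}.$$

This is immediate from (1).

#### 3.2.2. Greedy $m$-term entropy estimator

Starting from $g_0=0$, the second estimator forms

$$g_l=\Big(1-\frac1l\Big)g_{l-1}+\frac{\beta_l}{l}\phi_{\theta_l},\tag{5}$$

where $(\beta_l,\theta_l)\in\mathbb R\times\Theta$ minimizes $F(g_l)$. It returns $\hat H_2^{(m)}=F(g_m)$. Since $g_l=\frac1l\sum_{j\le l}\beta_j\phi_{\theta_j}$, the returned coefficients are $\lambda_j=\beta_j/m$. Thus (A2) gives $g_l\in\mathcal A_{mL/l}$ for $1\le l\le m$.

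**Theorem 3.3.** *Under (A1) and (A2), for every $m\ge1$,*

$$-L\varepsilon\le\hat H_2^{(m)}-H(p)\le L\varepsilon+\frac{16L^2M^2}{m}.$$

Greedy selection therefore costs only a constant factor in the approximation term.

*Proof.* Fix $f\in\mathcal A_L$ and set $e_l=F(g_l)-F(f)$. For any $\gamma\in[0,1]$,

$$(1-\gamma)g_{l-1}+\gamma f=\Big(1-\frac1l\Big)g_{l-1}+h,\qquad h=\gamma f-\Big(\gamma-\frac1l\Big)g_{l-1}.$$

The lemma replaces $h$ by a single term, and the greedy step does at least as well as that term. By convexity of $F$,

$$e_l\le(1-\gamma)e_{l-1}+\tfrac12r^2M^2\qquad\text{whenever }h\in\mathcal A_r.\tag{6}$$

If $m\le3$, take $l=m$ and $\gamma=1$. Then $h\in\mathcal A_{2L}$, so $e_m\le2L^2M^2\le16L^2M^2/m$.

If $m\ge4$, take $\gamma=4/l$ for $4\le l\le m$. Then $h=(4f-3g_{l-1})/l$, and (6) holds with

$$r=L\,\frac{4(l-1)+3m}{l(l-1)}.$$

Multiply (6) by $w_l=l(l-1)(l-2)(l-3)$ and sum over $l$. The errors telescope, because $(1-4/l)w_l=w_{l-1}$ and $w_3=0$. The ratio $w_l/(l(l-1))^2=(1-\frac2l)(1-\frac2{l-1})$ is largest at $l=m$. Dividing by $w_m$ therefore gives

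$$e_m\le\frac{L^2M^2}{2m^2(m-1)^2}\sum_{j=3}^{m-1}(4j+3m)^2.$$

Since $(4j+3m)^2\le m(40j+9m)$ for $j\le m$, the sum is at most

$$m(m-3)(29m+40)\le32m(m-3)(m+1)\le32m(m-1)^2.$$

Hence $e_m\le16L^2M^2/m$ in both cases, and (4) completes the proof. ∎

**Corollary 3.4.** *For $N$ features and $m=\sqrt n$, with probability at least $1-\delta$, every $L$ satisfying (A1) and (A2) gives*

$$|\hat H_2^{(m)}-H(p)|\le\frac{LM\sqrt{2\log(2N/\delta)}+16L^2M^2}{\sqrt n}.$$

*In particular, if $2N\le(2m)^{64}$, then (2) holds, even with $K_3$ replaced by $0$.*

*Proof.* Insert (1) into Theorem 3.3. The condition on $N$ gives $\log(2N/\delta)\le64\log(2m/\delta)$. ∎

The condition on $N$ holds for every $m$ with the 1500 features used in [1]. For fixed $L$, $M$ and $\delta$, the error is $O(\sqrt{\log n/n})$ for dictionaries of any polynomial size, and $O(1/\sqrt n)$ for a fixed finite dictionary.

Infinite dictionaries are handled in the same way. If every feature is uniformly within $M/\sqrt n$ of one of $N$ fixed features, then (1) holds with an extra term $2M/\sqrt n$. Since $2\log(2m/\delta)>1$, bound (2) then follows whenever $2N\le(2m)^{36}$.

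## 4. EXAMPLES AND VARIANTS

The proof of the main bounds is complete. This section examines their hypotheses.

### 4.1. A dictionary that is too large

Let $p$ be uniform on $[0,1]$, so that $H(p)=0$ and (A1) holds with $f=0$. For an odd integer $k$, take $n=k^6$ and $m=k^3$, and divide $[0,1]$ into $2k^5$ equal cells. Let $\Phi$ consist of all functions with values in $[-1,1]$ that are constant on each cell.

The histogram density $q$ equals $2n_i/k$ on a cell containing $n_i$ observations. Since $k$ is odd, $|q-1|\ge1/k$ everywhere. Pinsker's inequality gives

$$H(q)=-D(q\|p)\le-\tfrac12\Big(\int|q-p|\Big)^2\le-\tfrac12n^{-1/3}.$$

Each $n_i$ is binomial with mean $k/2$. By Chernoff's bound, $\frac12\le q\le\frac32$ everywhere with probability at least $1-4k^5e^{-k/24}$, and then $\log q\in\Phi$.

For every $g$ that is constant on cells, $F(g)=H(q)+D(q\|p_g)$. Thus, on this event, $\log q$ solves the brute-force problem, and $\beta_l=1$, $\phi_{\theta_l}=\log q$ solves every greedy step. Both estimators return $H(q)$, with $L=M=1$. Their error is at least $n^{-1/3}/2$ with probability tending to one. No bound of order $\sqrt{\log n/n}$ can therefore hold uniformly over dictionaries.

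### 4.2. Greedy steps with a capped coefficient

The coefficient in (5) is unconstrained, as in [1]. One may instead enforce (A2) by requiring $|\beta_l|\le L$. This variant has the same rate. For a finite dictionary, (A1) and compactness give the hypothesis below with $\rho=1$.

**Proposition 4.1.** *Suppose $p=p_f$ with $f\in\mathcal A_{\rho L}$ and $0\le\rho\le1$. If (5) is minimized subject to $|\beta_l|\le L$, then*

$$|F(g_m)-H(p)|\le3L\varepsilon+\frac{L^2M^2}{2cm},\qquad c=\max\Big\{\frac{1-\rho}{1+\rho},\frac1{1+4LM}\Big\}.$$

The last term is at most $K_2/m$ if $\rho\le31/33$ or $LM\le31/4$. In the remaining cases we obtain only the larger constant shown.

*Proof.* All iterates lie in $\mathcal A_L$. Put $d_l=D(p\|p_{g_l})$ and $t=1-1/l$. For $h\in\mathcal A_{L/l}$, the term supplied by the lemma respects the cap, and $g_l-(tg_{l-1}+h)\in\mathcal A_{2L/l}$. By (3),

$$d_l\le D(p\|p_{tg_{l-1}+h})+\frac{2L\varepsilon}{l}+\frac{L^2M^2}{2l^2}.\tag{7}$$

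We choose $h$ so that the first term on the right is at most $t^{1+c}d_{l-1}$. For $l=1$, take $h=f$. For $l\ge2$, put $u=g_{l-1}-f$ and

$$\psi(s)=D(p\|p_{f+su})=\log E_p[e^{su}]-sE_p[u].$$

This function is convex, with $\psi(0)=\psi'(0)=0$ and $\psi(1)=d_{l-1}$.

If $c=(1-\rho)/(1+\rho)$, take $h=((1+c)f-cg_{l-1})/l\in\mathcal A_{L/l}$. The term is $\psi(1-(1+c)/l)$, which is at most $t^{1+c}\psi(1)$ by convexity and Bernoulli's inequality.

If $c=1/(1+R)$ with $R=4LM$, take $h=f/l$, so that the term is $\psi(t)$. We use a self-concordance estimate of the type in [10]. The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of $u$ under $p_{f+su}$. Since $|u|\le R/2$, we have $|\psi'''|\le R\psi''$. Thus $\chi=\psi'+R\psi$ is convex and vanishes at $0$, which gives $\chi\le s\chi'$. In terms of the nonnegative, nondecreasing function $v=s\psi'-\psi$ on $[0,1]$, this reads $\psi'\le v'+Rv$. Integration gives $\psi\le(1+R)v$, that is, $s\psi'\ge(1+c)\psi$. Hence $\psi(s)/s^{1+c}$ is nondecreasing on $(0,1]$, and $\psi(t)\le t^{1+c}\psi(1)$.

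Now multiply (7) by $l^{1+c}$ and sum. Since $\sum_{l\le m}l^c\le m^{1+c}$ and $\sum_{l\le m}l^{c-1}\le m^c/c$, we obtain $d_m\le2L\varepsilon+L^2M^2/(2cm)$. Identity (3) at $g_m$ finishes the proof. ∎

## 5. CONCLUSION

Both error bounds follow from one fact: replacing a combination of coefficient norm $r$ by a suitable single term raises the objective by at most $r^2M^2/2$. Applying this to $m$ equal parts of the target handles the brute-force estimator. Applying it to $(4f-3g_{l-1})/l$ handles the greedy estimator, with the constant $K_2$ of [1] and without $K_3$. The only hypothesis added to obtain the probabilistic bounds is a limit on the size of the dictionary, without which they fail.
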